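# Optimal Rates of Strong Convergence for General Split Variational Inclusion and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan and Wang proposed an inertial viscosity method for finding a solution of a general split variational inclusion that is also a fixed point of a nonexpansive mapping $S$. We determine how fast the point selected by their method can be approximated in norm. Every consistent problem admits a rate function $\varphi$, which depends on the problem and tends to zero. We construct a method that has error $O(\varphi(n))$ after $n$ steps without knowing $\varphi$. Step $n$ uses the linear operator, its adjoint and each resolvent once, with a resolvent parameter of order $n$, and it uses $S$ at most $O(n)$ times. Each of these counts has the optimal worst-case order among deterministic methods in infinite dimensions. With suitable parameters the original method has error $O(\varphi(\sqrt n))$. No deterministic method that evaluates $S$ a bounded number of times per step has a better worst-case order. Under a Hölder error bound of order $\gamma$, the exponent per step improves from $\gamma/(4-2\gamma)$ to $\gamma/(2-\gamma)$.

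## 1. Introduction

Many inverse problems impose constraints both on an unknown and on its image under a linear map. Let $\mathscr H_1,\mathscr H_2$ be real Hilbert spaces and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. Let $B_i$ and $K_i$, $1\le i\le N$, be set-valued maximal monotone operators on $\mathscr H_1$ and $\mathscr H_2$, respectively, and write $J^T_\beta=(I+\beta T)^{-1}$. The general split variational inclusion problem has the solution set
$$\Gamma=\{x\in\mathscr H_1:\ 0\in B_ix \text{ and } 0\in K_iAx \text{ for all } i\}.$$
Let $S:\mathscr H_1\to\mathscr H_1$ be nonexpansive and let $f:\mathscr H_1\to\mathscr H_1$ be a contraction with coefficient $\rho\in[0,1)$. Throughout, $\mu=1-\rho$ and $\Omega=Fix(S)\cap\Gamma$ is nonempty. The point to be computed is the unique solution of
$$\omega=P_\Omega f(\omega).\tag{1}$$

In 2012, Byrne et al. [1] treated split inclusions by iterating $J^{B}_\beta[I-\lambda A^*(I-J^{K}_\beta)A]$. In 2014, Kazmi and Rizvi [2] added the mapping $S$ and Moudafi's viscosity term [3]. Inertial and self-adaptive versions followed [4,5]. Pan and Wang [6] then studied the scheme
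$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ w_n=\sum_{i=1}^N\gamma_{i,n}J^{B_i}_{\beta_{i,n}}[z_n-\lambda_{i,n}A^*(I-J^{K_i}_{\beta_{i,n}})Az_n],\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)[\delta_nw_n+(1-\delta_n)Sw_n].\end{cases}\tag{2}$$
Their main theorem asserts that $x_n\to\omega$ and gives no rate. It also needs parameter bounds that are missing from its statement (see Example 1).

Several quantitative results are known for related methods.

- Sabach and Shtern [7] and Lieder [8] bound the fixed point residual of one mapping.
- Kohlenbach and Pinto [9] and Dumitru and Leuştean [10] give rates of metastability. Neither these nor residual bounds control $\|x_n-\omega\|$ at a given step.
- Barros et al. [11] obtain explicit rates for Halpern iterations under Hölder error bounds.
- Accelerated rates are known for linear equations [12] and convex minimization [13,14]. These use an objective function, which general $S$, $B_i$, $K_i$ and $f$ do not provide.

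We show that acceleration is possible in the full setting of (1). Put
$$\mathscr H_3=\mathscr H_1^N\times\mathscr H_2^N,\qquad Ex=(x,\dots,x,Ax,\dots,Ax)\in\mathscr H_3.$$
Let $J_\beta$ be the resolvent of $B_1\times\dots\times B_N\times K_1\times\dots\times K_N$, which acts componentwise. Fix $L>0$ with $L^2\ge1+N+N\|A\|^2$, and define
$$G(x,y)=\frac{Ex-y}{\sqrt2\,L},\qquad (x,y)\in\mathscr H_1\times\mathscr H_3.$$
Bold letters denote elements of $\mathscr H_1\times\mathscr H_3$. Set
$$\sigma=\lceil30L^2\rceil,\qquad m_j=2^j\lceil2/\mu\rceil,\qquad n_j=\sigma(m_j-m_0).$$
Stage $j\ge0$ consists of the $\sigma m_j$ steps with $n_j\le n<n_{j+1}$. During this stage let $m=m_j$, $\tau=1/m$, $\alpha=\tau/\mu$ and $\kappa=1-(1-\tau)^m$. Start from $\mathbf x_0=\mathbf v_0=(x_0,Ex_0)$, write $\mathbf x_n=(x_n,y_n)$, and iterate
$$\begin{cases}\mathbf z_n=(1-\tau)\mathbf v_n+\tau\mathbf x_n,\\ (a_n,b_n)=\big(\alpha f(x_n)+(1-\alpha)x_n,\ y_n\big)-mG^*G\mathbf z_n,\\ u_0=x_n,\qquad u_l=\tau a_n+(1-\tau)Su_{l-1}\quad(1\le l\le m),\\ x_{n+1}=u_m,\qquad y_{n+1}=\tau b_n+(1-\tau)J_mb_n,\\ \bar u_n=\frac\tau\kappa\sum_{l=1}^m(1-\tau)^{m-l}u_l,\qquad \mathbf w_n=(\bar u_n,y_{n+1}),\\ \mathbf v_{n+1}=(1-\tau)\mathbf v_n+\tau\mathbf w_n.\end{cases}\tag{3}$$
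Within a stage, $\mathbf z_n=\mathbf v_n+(1-\tau)(\mathbf v_n-\mathbf v_{n-1})+\tau(\mathbf x_n-\mathbf w_{n-1})$, so the inertial coefficient tends to one.

Theorem 1 gives a norm error estimate for (3) with no further assumption on the problem. Theorem 2 gives the same estimate for (2) after $n^2$ steps instead of $n$. Theorem 3 gives matching lower bounds separately for $A$, for each resolvent and for $S$.

The extrapolation in (3) comes from Nesterov [15]. The inner loop and its averaging adapt Lan's gradient sliding [16], which Lan and Ouyang [17] extended to variational inequalities. Our rate function expresses a variational source condition [18], and the observation that such conditions hold automatically in regularization theory is Flemming's [19]. The adversary argument and the linear construction in Theorem 3(b) follow Nemirovski [20]. To our knowledge, the accelerated norm estimate for (1) and its simultaneous optimality for every rate function are new.

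## 2. Preliminaries

We write $\mathcal N_C$ for the normal cone operator of a nonempty closed convex set $C$. All its resolvents equal $P_C$. Put
$$F=I-f,\qquad g=\frac{f(\omega)-\omega}{\mu}.$$
Then $F$ is $\mu$-strongly monotone. By (1), $g\in\mathcal N_\Omega(\omega)$, and hence
$$\langle g,x-\omega\rangle\le\|g\|\operatorname{dist}(x,\Omega)\qquad(x\in\mathscr H_1).\tag{4}$$
The choice of $L$ and the identity $\mathbf x=(x,Ex)-(0,\sqrt2LG\mathbf x)$ for $\mathbf x=(x,y)$ give
$$\|G\|^2\le\tfrac12,\qquad\|\mathbf x\|^2\le3L^2(\|x\|^2+\|G\mathbf x\|^2).\tag{5}$$

**Lemma 1** ([21]). *The following hold in a real Hilbert space.*

(i) *If $T$ is maximal monotone, then $J^T_\beta$ and $I-J_\beta^T$ are firmly nonexpansive and $Fix(J_\beta^T)=T^{-1}(0)$. Moreover, $\|x-J^T_\beta x\|$ is nondecreasing in $\beta$, and $\|x-J^T_\beta x\|/\beta$ is nonincreasing in $\beta$.*

(ii) *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

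(iii) *An everywhere defined, Lipschitz, strongly monotone mapping has exactly one zero.*

**Lemma 2** ([22]). *Let $r_n\ge0$ and $r_{n+1}\le(1-s_n)r_n+o(s_n)$, where $s_n\in(0,1)$ and $\sum s_n=\infty$. Then $r_n\to0$.*

**Definition 1.** *The residual $R\ge0$ and the modulus $\psi\ge0$ of the problem are defined by*
$$R(x)^2=\|x-Sx\|^2+\|Ex-J_1Ex\|^2,$$
$$\psi(t)^2=\sup_{x\in\mathscr H_1}\big\{2\langle g,x-\omega\rangle-\|x-\omega\|^2-t^2R(x)^2\big\}\qquad(t>0).$$
*A rate function is a nonincreasing $\varphi:(0,\infty)\to(0,\infty)$ such that $\varphi(t)\to0$ as $t\to\infty$ and $t\varphi(t)$ is nondecreasing. The problem admits $\varphi$ if $\psi\le\varphi$.*

The function $R$ is $2L$-Lipschitz and vanishes exactly on $\Omega$. If $f\equiv u$ and $\rho=0$, then $\psi(t)^2$ is the gap between $\operatorname{dist}(u,\Omega)^2$ and the penalized value $\inf_x\{\|x-u\|^2+t^2R(x)^2\}$.

Examples of rate functions are $ct^{-\nu}$ with $0<\nu\le1$, and $c/\log(e+t)$. Every rate function satisfies
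$$\varphi(t/c)\le c\,\varphi(t)\qquad(c\ge1).\tag{6}$$

**Lemma 3.** *Every problem with $\Omega\neq\emptyset$ admits a rate function.*

**Proof.** The function $\psi$ is nonincreasing and $0\le\psi\le\|g\|$. Suppose that it does not tend to zero. Then there are $\delta>0$ and points $x_k$ with
$$2\langle g,x_k-\omega\rangle\ge\delta+\|x_k-\omega\|^2+k^2R(x_k)^2.$$
Thus $\|x_k-\omega\|\le2\|g\|$ and $R(x_k)\to0$. By Lemma 1(ii), a weak cluster point $\bar x$ of $\{x_k\}$ lies in $\Omega$. It satisfies $2\langle g,\bar x-\omega\rangle\ge\delta$, contrary to (4). Hence $\psi(t)\to0$.

Now put $\varphi(t)=(1+t)^{-1}+\sup_{0<s\le1}s\psi(st)$. This function is positive and nonincreasing, majorizes $\psi$ and tends to zero. Finally, $t\varphi(t)=t/(1+t)+\sup_{0<r\le t}r\psi(r)$ is nondecreasing. □

**Lemma 4.** *Let $T$ be nonexpansive, $\tau\in(0,1)$, $q=\tau a^*+(1-\tau)Tq$ and $a-a^*=x-q-h$. Put $\chi(w)=\|w-x\|^2+2\langle h,w-q\rangle$. If $u^+=\tau a+(1-\tau)Tu$, then*
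$$\|u^+-q\|^2\le(1-\tau)\|u-q\|^2+\tau\|x-q\|^2-\tau\chi(u^+).$$

**Proof.** We have $u^+-q=(1-\tau)(Tu-Tq)+\tau(x-q)-\tau h$. Take the inner product with $2(u^+-q)$ and use
$$2\langle Tu-Tq,u^+-q\rangle\le\|u-q\|^2+\|u^+-q\|^2,$$
$$2\langle x-q,u^+-q\rangle=\|x-q\|^2+\|u^+-q\|^2-\|u^+-x\|^2.\qquad□$$

Let $\mathbf T(x,y)=(Sx,J_1y)$ and $\mathbf p=(\omega,E\omega)$. Then $\mathbf T$ is nonexpansive, $\mathbf{Tp}=\mathbf p$ and $G\mathbf p=0$.

**Lemma 5.** *Suppose that the problem admits $\varphi$. Let $m\ge2$ and $\tau=1/m$. The equation*
$$\frac{\tau^2}{\mu}(Fq,0)+G^*G\mathbf q+(1-\tau)(\mathbf q-\mathbf{Tq})=0\tag{7}$$
*has a unique solution $\mathbf q=(q,q')$, and*
$$\big(2\|\mathbf q-\mathbf p\|^2+m^2\|G\mathbf q\|^2\big)^{1/2}\le6L^2\varphi(m).$$

**Proof.** The left side of (7) is Lipschitz in $\mathbf q$, and it is strongly monotone by (5). Lemma 1(iii) gives existence and uniqueness.

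Take the inner product of (7) with $m^2(\mathbf q-\mathbf p)$. Since $\langle\mathbf q-\mathbf{Tq},\mathbf q-\mathbf p\rangle\ge\frac12\|\mathbf q-\mathbf{Tq}\|^2$ and $F\omega=-\mu g$, we obtain
$$X:=\|q-\omega\|^2+m^2\Big(\|G\mathbf q\|^2+\tfrac14\|\mathbf q-\mathbf{Tq}\|^2\Big)\le\langle g,q-\omega\rangle.$$
Because $I-J_1$ is nonexpansive, $R(q)\le\|\mathbf q-\mathbf{Tq}\|+\sqrt2L\|G\mathbf q\|$. The Cauchy–Schwarz inequality and $L^2\ge2$ give
$$R(q)^2\le4L^2\Big(\|G\mathbf q\|^2+\tfrac14\|\mathbf q-\mathbf{Tq}\|^2\Big).$$
Using the definition of $\psi$ at $t=m/(2L)$, we find
$$2X\le\|q-\omega\|^2+t^2R(q)^2+\psi(t)^2\le X+\varphi(t)^2.$$
Thus $X\le4L^2\varphi(m)^2$ by (6). By (5), the square of the quantity to be estimated is at most $(6L^2+1)X\le36L^4\varphi(m)^2$. □

## 3. Main Results

**Theorem 1.** *Let $A$ be bounded and linear, let $B_i,K_i$ be maximal monotone, let $S$ be nonexpansive and let $f$ be a $\rho$-contraction. Assume $Fix(S)\cap\Gamma\ne\emptyset$. Then, for every $x_0$, the sequence $\{x_n\}$ generated by (3) converges strongly to $\omega=P_{Fix(S)\cap\Gamma}f(\omega)$. For every rate function $\varphi$ admitted by the problem,*
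$$\|x_n-\omega\|\le C\Big(\varphi(n)+\frac{\|x_0-\omega\|}{\mu^2n^2}\Big)\qquad(n\ge1),\tag{8}$$
*where $C$ depends only on $L$. In particular, $\|x_n-\omega\|=O(\varphi(n))$.*

*The first $n$ steps use $n$ evaluations of each of $A$, $A^*$, $f$ and the $2N$ resolvents, and at most $n(n+m_0)$ evaluations of $S$.*

**Proof.** Evaluating $G^*G$ requires one application of $A$ and one of $A^*$. In stage $j$ we have $m_j\le m_0+n$. This proves the counts. By Lemma 3, it remains to prove (8).

*Step 1: the inner loop and the resolvent step.* Fix a stage $j$ and a step $n$ in it. Note that $\tau\le\alpha\le\frac12$ and $\frac12\le\kappa\le1$. Let $\mathbf q=(q,q')$ solve (7). A hat denotes subtraction of $\mathbf q$.

Put $\mathbf a^*=\mathbf q-\alpha(Fq,0)-mG^*G\mathbf q$. Equation (7) says that $\mathbf q=\tau\mathbf a^*+(1-\tau)\mathbf{Tq}$. Also,
$$(a_n,b_n)-\mathbf a^*=\hat{\mathbf x}_n-\mathbf h,\qquad\mathbf h=(h,h'):=\alpha(Fx_n-Fq,0)+mG^*G\hat{\mathbf z}_n.$$

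Apply Lemma 4 with $T=S$ and $x=x_n$. The numbers $D_l=\|u_l-q\|^2-\|x_n-q\|^2$ satisfy $D_0=0$ and $D_l\le(1-\tau)D_{l-1}-\tau\chi(u_l)$. The weights defining $\bar u_n$ sum to one and $\chi$ is convex, so $D_m\le-\kappa\chi(\bar u_n)$. That is,
$$\kappa^{-1}\big(\|x_{n+1}-q\|^2-\|x_n-q\|^2\big)\le-\|\bar u_n-x_n\|^2-2\langle h,\bar u_n-q\rangle.$$

Next, $y_{n+1}-J_mb_n=(b_n-J_mb_n)/m$, so the definition of the resolvent gives $J_1y_{n+1}=J_mb_n$. Therefore $y_{n+1}=\tau b_n+(1-\tau)J_1y_{n+1}$. Lemma 4 with $T=J_1$, $x=y_n$ and $u=u^+=y_{n+1}$ yields
$$\|y_{n+1}-q'\|^2-\|y_n-q'\|^2\le-\|y_{n+1}-y_n\|^2-2\langle h',y_{n+1}-q'\rangle.$$
Define $|(x,y)|_j^2=\kappa^{-1}\|x\|^2+\|y\|^2$, so that $\|\cdot\|^2\le|\cdot|_j^2\le2\|\cdot\|^2$. Adding the last two estimates gives
$$|\hat{\mathbf x}_{n+1}|_j^2\le|\hat{\mathbf x}_n|_j^2-\|\mathbf w_n-\mathbf x_n\|^2-2\langle\mathbf h,\hat{\mathbf w}_n\rangle.\tag{9}$$

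*Step 2: contraction within a stage.* Put $\zeta=(m-1)G\hat{\mathbf v}_n$. Then $mG\hat{\mathbf z}_n=\zeta+G\hat{\mathbf x}_n$ and $mG\hat{\mathbf v}_{n+1}=\zeta+G\hat{\mathbf w}_n$. Expanding squares, we get
$$2m\langle G\hat{\mathbf z}_n,G\hat{\mathbf w}_n\rangle=m^2\|G\hat{\mathbf v}_{n+1}\|^2-\|\zeta\|^2+\|G\hat{\mathbf x}_n\|^2-\|G(\mathbf w_n-\mathbf x_n)\|^2.\tag{10}$$

Let $\Delta=Fx_n-Fq$. From $\|x_n-q-\Delta\|\le\rho\|x_n-q\|$ we obtain $2\langle\Delta,x_n-q\rangle\ge\|\Delta\|^2+\mu\|x_n-q\|^2$. Also $2\langle\Delta,\bar u_n-x_n\rangle\ge-\|\Delta\|^2-\|\bar u_n-x_n\|^2$. Since $\alpha\mu=\tau$ and $\alpha\le\frac12$,
$$2\alpha\langle\Delta,\bar u_n-q\rangle\ge\tau\|x_n-q\|^2-\tfrac12\|\mathbf w_n-\mathbf x_n\|^2.\tag{11}$$

The left sides of (10) and (11) add up to $2\langle\mathbf h,\hat{\mathbf w}_n\rangle$. Substituting in (9) and using $\|G\|^2\le\frac12$ gives
$$|\hat{\mathbf x}_{n+1}|_j^2+m^2\|G\hat{\mathbf v}_{n+1}\|^2\le|\hat{\mathbf x}_n|_j^2+(m-1)^2\|G\hat{\mathbf v}_n\|^2-\tau\|x_n-q\|^2-\|G\hat{\mathbf x}_n\|^2.$$
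By (5), the two subtracted terms total at least $\tau|\hat{\mathbf x}_n|_j^2/(6L^2)$. Hence the seminorm
$$V_j(\mathbf x,\mathbf v)=\big(|\mathbf x|_j^2+m_j^2\|G\mathbf v\|^2\big)^{1/2}$$
satisfies
$$V_j(\hat{\mathbf x}_{n+1},\hat{\mathbf v}_{n+1})^2\le\Big(1-\frac{\tau}{6L^2}\Big)V_j(\hat{\mathbf x}_n,\hat{\mathbf v}_n)^2.\tag{12}$$
Over the $\sigma m$ steps of the stage, $V_j(\hat{\mathbf x}_n,\hat{\mathbf v}_n)$ is therefore multiplied by at most $e^{-5/2}<\frac18$.

*Step 3: passing between stages.* Put $d_j=V_j(\mathbf x_{n_j}-\mathbf p,\mathbf v_{n_j}-\mathbf p)$ and $\eta_j=6L^2\varphi(m_j)$. Lemma 5 gives $V_j(\mathbf q-\mathbf p,\mathbf q-\mathbf p)\le\eta_j$. Since $V_{j+1}\le2V_j$, the triangle inequality and (12) imply
$$d_{j+1}\le2\Big(\frac{d_j+\eta_j}8+\eta_j\Big)=\frac{d_j}4+\frac{9\eta_j}4,$$
$$\|x_n-\omega\|\le d_j+2\eta_j\qquad(n_j\le n<n_{j+1}).$$
By (6), $\eta_j\le2\eta_{j+1}$, so induction gives $d_j\le4^{-j}d_0+9\eta_j$. Thus, throughout stage $j$,
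$$\|x_n-\omega\|\le4^{-j}d_0+66L^2\varphi(m_j).$$
In this stage $n<2\sigma m_j$. Consequently $\varphi(m_j)\le2\sigma\varphi(n)$ and $2^{-j}=m_0/m_j\le6\sigma/(\mu n)$. Together with $d_0\le\sqrt2L\|x_0-\omega\|$, this proves (8). The estimate $O(\varphi(n))$ follows because $\varphi(n)\ge\varphi(1)/n$. □

We next give a corrected and quantitative form of the theorem in [6]. Conditions (i)–(iii) follow from the hypotheses stated there. Condition (iv) is the addition.

**Theorem 2.** *Let the data be as in Theorem 1, with $A\ne0$. Let $\{x_n\}$ be generated by (2), where*

(i) *$\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n=o(\alpha_n)$;*

(ii) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf_n\delta_n(1-\delta_n)>0$;*

(iii) *$\sum_i\gamma_{i,n}=1$ and $\inf_{i,n}\gamma_{i,n}>0$;*

(iv) *$\inf_{i,n}\beta_{i,n}>0$ and $\inf_{i,n}\lambda_{i,n}(2-\lambda_{i,n}\|A\|^2)>0$.*

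*Then $x_n\to\omega$. If $\alpha_n=2/(\mu n)$ for large $n$ and $\epsilon_n=O(n^{-3/2})$, then $\|x_n-\omega\|=O(\varphi(\sqrt n))$ for every admitted rate function $\varphi$.*

**Proof.** Fix an admitted $\varphi$. The letter $C$ denotes constants independent of $n$ and $z$. For $z\in\mathscr H_1$ put
$$k_i=(I-J^{K_i}_{\beta_{i,n}})Az,\qquad z^i=z-\lambda_{i,n}A^*k_i,\qquad w^i=J^{B_i}_{\beta_{i,n}}z^i,$$
$$w=\sum_i\gamma_{i,n}w^i,\qquad T_nz=\delta_nw+(1-\delta_n)Sw.$$
Lemma 1(i) and $\lambda_{i,n}\|A\|^2\le2$ show that $T_n$ is nonexpansive. Firm nonexpansiveness and convexity also give
$$\begin{aligned}\|z^i-\omega\|^2&\le\|z-\omega\|^2-\lambda_{i,n}(2-\lambda_{i,n}\|A\|^2)\|k_i\|^2,\\ \|w^i-\omega\|^2&\le\|z^i-\omega\|^2-\|z^i-w^i\|^2,\\ \|T_nz-\omega\|^2&\le\textstyle\sum_i\gamma_{i,n}\|w^i-\omega\|^2-\delta_n(1-\delta_n)\|w-Sw\|^2.\end{aligned}$$
Let $\Delta_n(z)=\|z-\omega\|^2-\|T_nz-\omega\|^2$. By (ii)–(iv), each of $\|k_i\|$, $\|z-z^i\|$, $\|z^i-w^i\|$ and $\|w-Sw\|$ is at most $C\Delta_n(z)^{1/2}$. By nonexpansiveness, the same is true of $\|z-w\|$, $\|z-Sz\|$ and $\|z-J^{B_i}_{\beta_{i,n}}z\|$. Lemma 1(i) and (iv) allow us to replace $\beta_{i,n}$ by $1$ in the residuals. Hence
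$$R(z)+\|z-T_nz\|\le C\Delta_n(z)^{1/2}.\tag{13}$$

Let $\bar x_1=x_1$ and $\bar x_{n+1}=\alpha_nf(\bar x_n)+(1-\alpha_n)T_n\bar x_n$. Put $s_n=\mu\alpha_n$, $r_n=\|x_n-\bar x_n\|$ and $d_n=\|\bar x_n-\omega\|$. Then
$$r_{n+1}\le(1-s_n)r_n+\epsilon_n.\tag{14}$$
Also $d_{n+1}\le(1-s_n)d_n+s_n\|g\|$, so $\{\bar x_n\}$ is bounded. Write $\Delta_n=\Delta_n(\bar x_n)$. Since $R$ is Lipschitz, (13) gives $R(\bar x_{n+1})^2\le C_1(\Delta_n+\alpha_n^2)$ for some $C_1\ge1$.

For $\alpha_n\le\frac12$ we have
$$\begin{aligned}d_{n+1}^2&\le\big(\alpha_n\rho d_n+(1-\alpha_n)\|T_n\bar x_n-\omega\|\big)^2+2s_n\langle g,\bar x_{n+1}-\omega\rangle\\&\le(1-s_n)^2d_n^2-\tfrac14\Delta_n+s_n\big(d_{n+1}^2+t^2R(\bar x_{n+1})^2+\varphi(t)^2\big),\end{aligned}$$
by the Cauchy–Schwarz inequality and the definition of $\psi$. Choose $t^2=1/(4C_1\alpha_n)$, which absorbs the term $\Delta_n$. Divide by $1-s_n$, and use (6) and $\alpha_n\le C\varphi(\alpha_n^{-1/2})^2$. This gives
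$$d_{n+1}^2\le(1-s_n)d_n^2+C\alpha_n\varphi(\alpha_n^{-1/2})^2.\tag{15}$$
Lemma 2, applied to (14) and (15), proves convergence.

If $s_n=2/n$, multiply (14) and (15) by $n(n-1)$ and sum. Since $n\varphi(\sqrt n)^2$ is nondecreasing, we obtain $d_n=O(\varphi(\sqrt n))$ and $r_n=O(n^{-1/2})=O(\varphi(\sqrt n))$. □

We turn to lower bounds. Fix $N$, $\rho$ and a rate function $\varphi$. Let $\mathcal P(\varphi)$ consist of the consistent problems that admit $\varphi$ and satisfy
$$\mathscr H_1=\mathscr H_2=\ell^2,\qquad\|A\|\le1,\qquad\|\omega\|\le\varphi(1).$$
On this class, (3) with $x_0=0$ and $L^2=1+2N$ has error at most $C(N,\rho)\varphi(n)$.

A *deterministic method* makes finitely many queries and returns a point $\tilde x$. A query evaluates one of $f,S,A,A^*,J^{B_i}_\beta,J^{K_i}_\beta$. The query points, the parameters $\beta>0$ and the output may be arbitrary functions of $\varphi$ and the previous answers.

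**Theorem 3.** *Let $k\ge1$, and consider a deterministic method on $\mathcal P(\varphi)$.*

(a) *If it always evaluates $S$ at most $k$ times, then $\|\tilde x-\omega\|\ge\varphi(\sqrt k)/5$ for some problem in $\mathcal P(\varphi)$.*

(b) *Suppose that it always makes at most $k$ evaluations of $A$ and $A^*$ in total, or that it always makes at most $k$ resolvent evaluations for one specified operator among the $B_i,K_i$. Then $\|\tilde x-\omega\|\ge\varphi(k)/50$ for some problem in $\mathcal P(\varphi)$.*

*In each case the number of queries of the other kinds is unrestricted.*

**Proof.** Take $f=\rho I$, so that $\omega=P_\Omega0$ and $g=-\omega$. Unless otherwise specified, the monotone operators are zero and $A=S=I$. The problem belongs to $\mathcal P(\varphi)$ if, for some $\Lambda\ge1$,
$$\operatorname{dist}(\cdot,\Omega)\le\Lambda R(\cdot),\qquad\|\omega\|=\varphi(\Lambda).\tag{16}$$
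Indeed, (4) then gives $\psi(t)\le\varphi(\Lambda)\min\{1,\Lambda/t\}\le\varphi(t)$. Fix a unit vector $e_0$.

(a) Let $M=2k+1$ and $\delta>0$. For orthonormal $e_0,\dots,e_M$, write $\xi_j=\langle x,e_j\rangle$. Let $S_j$ interchange $\xi_0$ and $\xi_j$ when $\xi_0>\xi_j$, and leave $x$ unchanged otherwise. Then $S_j=2P_{\{\xi_0\le\xi_j\}}-I$ is nonexpansive. Put
$$S=S_M\cdots S_1,\qquad B_1=\mathcal N_{\{\xi_0\ge\delta\}}.$$
The $e_0$-coordinate of $Sx$ is $\min_{0\le j\le M}\xi_j$. Consequently
$$\|x-Sx\|\ge r_1:=\xi_0-\min_{0\le j\le M}\xi_j,\tag{17}$$
and
$$\Omega=\{x:\delta\le\xi_0\le\xi_j\text{ for all }j\},\qquad\omega=\delta\sum_{j=0}^Me_j.$$
Let $r_2=\max\{\delta-\xi_0,0\}$. Increasing $\xi_0$ by $r_2$ and each of $\xi_1,\dots,\xi_M$ by $r_1+r_2$ produces a point of $\Omega$. Thus
$$\operatorname{dist}(x,\Omega)\le\sqrt{2(M+1)}\,R(x)\le3\sqrt k\,R(x).$$
Choose $\delta$ so that (16) holds with $\Lambda=3\sqrt k$. This choice does not depend on $e_1,\dots,e_M$, and $S$ is the only operator that does.

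If $x\perp e_j$ for all $j\ge l$, then the $e_0$-coordinate is nonpositive after $S_l$ has acted. The later factors therefore do nothing, and
$$Sx=S_l\cdots S_1x.\tag{18}$$
Run the method. At its $l$th query to $S$, choose $e_l$ orthogonal to $e_0,\dots,e_{l-1}$ and to all query points so far, including the current one, and answer by (18). When the method stops, choose the remaining vectors orthogonal to all query points and to $\tilde x$. By (18), every answer agrees with the completed problem. At least half of $e_0,\dots,e_M$ are orthogonal to $\tilde x$, so
$$\|\tilde x-\omega\|\ge\varphi(3\sqrt k)/\sqrt2\ge\varphi(\sqrt k)/5.$$

(b) Let $r\ge1$, $d=4r+1$ and $\delta>0$. Let $X$ be spanned by orthonormal vectors $e_{-2r},\dots,e_{2r}$. Define an orthogonal operator $U$ by
$$Ue_j=e_{j+1}\ \ (j<2r),\qquad Ue_{2r}=-e_{-2r},\qquad U=I\text{ on }X^\perp.$$
On $X$ we have $U^d=-I$, so $2\|h\|\le d\|h-Uh\|$ for $h\in X$. The solution set of $x-Ux=2\delta e_0$ is therefore $\Sigma=x^*+X^\perp$, where $x^*=\delta(\sum_{j\ge0}e_j-\sum_{j<0}e_j)$, and
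$$\operatorname{dist}(x,\Sigma)\le\tfrac d2\|x-Ux-2\delta e_0\|.\tag{19}$$

Consider a deterministic procedure that makes at most $r$ queries to $U$ and $U^*$ and returns $x'$. If $x\perp e_j$ for all $|j|\ge l$, where $l\le r$, then
$$U^{\pm1}x=x+\sum_{|j|<l}\langle x,e_j\rangle(e_{j\pm1}-e_j).$$
As in (a), we can choose $e_{\pm l}$ at the $l$th query and choose the remaining vectors after seeing $x'$. At least $2r$ of the $d$ vectors are then orthogonal to $x'$, so
$$\|x'-x^*\|\ge\sqrt{2/5}\,\|x^*\|.\tag{20}$$

For the assertion about $A$, take $r=k$, $A=(I-U)/2$ and $K_1=\mathcal N_{\{\delta e_0\}}$. Then $\Omega=\Sigma$ and $\omega=x^*$. By (19), we can choose $\delta$, depending only on $k$ and $\varphi$, so that (16) holds with $\Lambda=5k$. By (20), the error is at least $\sqrt{2/5}\,\varphi(5k)\ge\varphi(k)/8$.

For the assertion about a resolvent, identify $\ell^2$ with $\ell^2\times\ell^2$ and take $r=2k$. Put
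$$Y=\{(x,Ux):x\in\ell^2\},\qquad Z=\{(x,x'):x-x'=2\delta e_0\}.$$
Let the specified operator be $\mathcal N_Y$, and let $S=P_Z$. Since $P_Y(x,x')=\frac12(x+U^*x',Ux+x')$, each query to this resolvent can be answered by two queries to $U^{\pm1}$. We have $\Omega=Y\cap Z$ and $\omega=(x^*,Ux^*)$.

If $P_Y\xi=(x,Ux)$, then
$$\|x-Ux-2\delta e_0\|=\sqrt2\operatorname{dist}(P_Y\xi,Z)\le2R(\xi).$$
Thus (19) gives $\operatorname{dist}(\xi,\Omega)\le(1+\sqrt2d)R(\xi)\le18kR(\xi)$. Choose $\delta$ so that (16) holds with $\Lambda=18k$. Applying (20) to the first component of $\tilde x$ gives an error of at least $\varphi(18k)/\sqrt5\ge\varphi(k)/50$. □

**Remark 1.** Scheme (2) evaluates $S$ once per step. By Theorem 3(a), no deterministic rule that chooses its parameters from the computed iterates can improve the worst-case order $\varphi(\sqrt n)$. This includes every choice of inertia.

**Remark 2.** The saving in $A$ and $A^*$ does not require large resolvent parameters. If only $J_1$ is available, run the inner loop of (3) on both components, with $\mathbf T$ in place of $S$ and anchor $(a_n,b_n)$. Take its last point as $\mathbf x_{n+1}$ and its weighted average as $\mathbf w_n$. The proof of (8) is unchanged, with $|\cdot|_j^2=\kappa^{-1}\|\cdot\|^2$. This variant uses $O(n^2)$ resolvent evaluations.

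The first corollary treats the usual error bound hypothesis. Its estimate for (2) is of the type studied in [11] and is included for comparison.

**Corollary 1.** *Let $0<\gamma\le1$. In the setting of Theorem 1, suppose that*
$$\operatorname{dist}(x,\Omega)\le c\big(R(x)+R(x)^\gamma\big)\qquad\text{whenever }\|x-\omega\|\le2\|g\|.\tag{21}$$
*Then (3) has error $O(n^{-\gamma/(2-\gamma)})$. With the parameters in the rate statement of Theorem 2, scheme (2) has error $O(n^{-\gamma/(4-2\gamma)})$.*

*Conversely, a deterministic method that evaluates $S$ at most $k$ times has error at least $c_\gamma k^{-\gamma/(4-2\gamma)}$ on some problem in $\ell^2$ that satisfies (21) with $c=4$ and $\|A\|,\|g\|,\|\omega\|\le1$. Here $c_\gamma>0$ depends only on $\gamma$.*

**Proof.** Only points with $\|x-\omega\|\le2\|g\|$ contribute to $\psi$. By (4),
$$\psi(t)^2\le\sup_{r\ge0}\{2c\|g\|(r+r^\gamma)-t^2r^2\}.$$
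Hence the problem admits $\varphi(t)=C(t^{-1}+t^{-\gamma/(2-\gamma)})$, and both upper bounds follow.

For the converse, keep $M=2k+1$ and $S$ from the proof of Theorem 3(a), and add a fixed unit vector $e_{-1}$ orthogonal to the others. Take $f(x)=\rho x+\mu e_{-1}$ and $B_1=\mathcal N_D$, where
$$D=\{x:\ \xi_0,\dots,\xi_M\ge0,\ \xi_{-1}\le\xi_0^\gamma\}.$$
The point $x'=P_Dx$ satisfies $\|x-x'\|\le R(x)$ and $\|x'-Sx'\|\le3R(x)$. Lower its $e_0$-coordinate to $\min_{0\le j\le M}\xi_j'$, which by (17) changes it by at most $3R(x)$. Then lower its $e_{-1}$-coordinate by $(3R(x))^\gamma$. The resulting point lies in $\Omega$, because $s\mapsto s^\gamma$ is subadditive. This proves (21) with $c=4$.

Here $\omega=P_\Omega e_{-1}$ and $g=e_{-1}-\omega$. Both have norm at most one because $0\in\Omega$. Explicitly, $\omega=r^\gamma e_{-1}+r\sum_{j=0}^Me_j$, where $r\in(0,1)$ minimizes $(1-r^\gamma)^2+(M+1)r^2$. Thus
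$$(M+1)r^{2-\gamma}=\gamma(1-r^\gamma).$$
It follows that $r\le\frac12$, and then that $r\ge c_\gamma k^{-1/(2-\gamma)}$.

The projection $P_D$ acts separately on each of $\xi_1,\dots,\xi_M$ and leaves a zero coordinate unchanged. Its answers therefore do not depend on vectors that have not yet been chosen, and the adversary argument of Theorem 3(a) applies. It gives
$$\|\tilde x-\omega\|\ge r\sqrt k\ge c_\gamma k^{-\gamma/(4-2\gamma)}.\qquad□$$

Taking subdifferentials for $B_i,K_i$ gives the split minimization problem, and taking normal cones gives the split feasibility problem. For the latter, explicit rates need no error bound.

**Corollary 2.** *In the setting of Theorem 1, let $N=1$, $B_1=\mathcal N_C$ and $K_1=\mathcal N_Q$ for closed convex sets $C$ and $Q$.*

(a) *If $f(\omega)-\omega\in\mathcal N_C(\omega)+A^*\mathcal N_Q(A\omega)$, then (3) has error $O(1/n)$.*

(b) *If $Q$ is a singleton and $f(\omega)-\omega\in\mathcal N_C(\omega)+\operatorname{ran}(A^*A)^{\nu/2}$, where $0<\nu\le1$, then (3) has error $O(n^{-\nu})$.*

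**Proof.** Put $W=(\|x-\omega\|^2+t^2R(x)^2)^{1/2}$. It suffices to show $\langle g,x-\omega\rangle\le\varphi(t)W$, since then $\psi(t)^2\le\sup_W(2\varphi(t)W-W^2)=\varphi(t)^2$.

In (a), write $g=\xi+A^*\eta$ with $\xi,\eta$ in the respective normal cones. Then
$$\langle g,x-\omega\rangle\le\|\xi\|\operatorname{dist}(x,C)+\|\eta\|\operatorname{dist}(Ax,Q)\le(\|\xi\|+\|\eta\|)W/t.$$
In (b), write $g=\xi+(A^*A)^{\nu/2}\eta$. The spectral theorem and Hölder's inequality give
$$\|(A^*A)^{\nu/2}(x-\omega)\|\le\|A(x-\omega)\|^\nu\|x-\omega\|^{1-\nu}\le t^{-\nu}W.$$
So a constant multiple of $t^{-1}+t^{-\nu}$ is admitted. □

## 4. Numerical Examples

Both examples are evaluated in closed form.

**Example 1.** Condition (iv) of Theorem 2 cannot be omitted. Let $\mathscr H_1=\mathscr H_2=\mathbb R$, $A=S=I$, $f\equiv1$, $B_1=B_2=I$ and $K_1=K_2=0$. Then $\Omega=\{0\}$. Take $\gamma_{i,n}=\delta_n=\frac12$, $\lambda_{i,n}=1$ and $\alpha_n=\beta_{i,n}=1/(n+1)$, with the inertial rule of [6]. All hypotheses stated in [6] hold, but
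$$x_{n+1}-\tfrac12=\frac{1-\alpha_n}{1+\alpha_n}\big(z_n-\tfrac12\big)+\frac{\alpha_n^2}{1+\alpha_n}.$$
Since $z_n-x_n=o(\alpha_n)$, Lemma 2 gives $x_n\to\frac12\notin\Omega$.

**Example 2.** The two schemes already have different orders on one fixed problem. Let $\mathscr H_1=\mathscr H_2=L^2(0,1)$, $(Ax)(s)=sx(s)$, $N=1$, $B_1=0$, $K_1=\mathcal N_{\{0\}}$, $S=I$ and $f\equiv1$, with $\rho=0$. Then $\Omega=\{0\}$ and $R(x)=\|Ax\|$, so (21) fails for every $\gamma$. Pointwise maximization gives
$$\psi(t)^2=\int_0^1\frac{ds}{1+t^2s^2}\le\frac{\pi}{2t}.$$
Hence (3) has error $O(n^{-1/2})$.

For (2), take $x_1=1$, $\lambda_{1,n}=1$ and $\theta_n=0$. For any $\alpha_n\in(0,1)$, induction gives $(1-s^2)^n\le x_{n+1}(s)\le1$. Therefore
$$\|x_{n+1}\|^2\ge\int_0^{1/\sqrt{2n}}(1-2ns^2)\,ds=\frac{2}{3\sqrt{2n}}.$$
With the parameters in the rate statement of Theorem 2, inertia changes the iterates by only $O(n^{-1/2})$. The error of (2) then has exact order $n^{-1/4}$.

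**Table 1.** Orders of the number of evaluations needed for error $\varepsilon$ when $\varphi(t)=t^{-\nu}$, $0<\nu\le1$.

| | $A$ and $A^*$ | Each resolvent | $S$ |
|---|---|---|---|
| Scheme (2), Theorem 2 | $\varepsilon^{-2/\nu}$ | $\varepsilon^{-2/\nu}$ | $\varepsilon^{-2/\nu}$ |
| Scheme (3), Theorem 1 | $\varepsilon^{-1/\nu}$ | $\varepsilon^{-1/\nu}$ | $\varepsilon^{-2/\nu}$ |
| Lower bound on $\mathcal P(\varphi)$, Theorem 3 | $\varepsilon^{-1/\nu}$ | $\varepsilon^{-1/\nu}$ | $\varepsilon^{-2/\nu}$ |

## 5. Conclusions

Under the assumptions that Pan and Wang place on the problem, scheme (3) converges strongly to the same point with a norm error estimate. Compared with (2), it reaches the same guaranteed accuracy with the square root of the number of evaluations of $A$, $A^*$ and the resolvents. The number of evaluations of $S$ keeps the same order. For every rate function $\varphi$, all these counts are simultaneously optimal on $\mathcal P(\varphi)$ among deterministic methods, up to constant factors in the error.

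The method needs upper bounds for $\|A\|$ and $\rho$, and the rate function of a problem can decay arbitrarily slowly. We do not claim optimality of the constants, of their dependence on $N$, or of the number of evaluations of $f$. On the smaller class defined by (21), we have proved optimality only for the number of evaluations of $S$.
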